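# Worst possible sub-directions without global sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van de Geer (2014) bounded the error of the Lasso on a group $J$ of coefficients through the $\ell_1$-norm of the worst possible sub-direction, and proved a sharp oracle inequality for the group when this norm is below one. Both results carry a remainder proportional to the global $\ell_1$-error, which in general confines them to sparsity of order $\sqrt{n/\log p}$. We prove an extension in which the conditionally centred part of $X_J$ contributes no such remainder. For sub-Gaussian designs with a linear conditional mean and conditionally sub-Gaussian residuals, both conclusions then hold for sparsity of order $n/\log p$, and also for completely dense coefficients with bounded signal-to-noise ratio. For Gaussian design we show that the Lasso satisfies the population KKT conditions up to $O(\sqrt{\operatorname{var}(y)\log(np)/n})$ in sup-norm, with no sparsity or eigenvalue assumption. This gives sharp oracle inequalities for all groups simultaneously, and a sup-norm bound whose leading constant cannot be improved. All bounds are non-asymptotic.

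## 1 Introduction

Let $\hat\beta$ be the Lasso in the model $Y=X\beta^0+\epsilon$, with $n$ observations, $p$ variables and tuning parameter $\lambda\asymp\sqrt{\log p/n}$. For $J\subset\{1,\dots,p\}$, let $\Gamma$ contain the coefficients of a regression of $X_J$ on the other variables $X_{-J}$. This matrix describes the worst possible sub-direction for $\beta^0_J$. Write $|||\Gamma|||_1$ for the largest $\ell_1$-norm of its columns.

The main result of van de Geer [1, Theorem 2.1] has two parts. The first gives the rate $\lambda\sqrt{|J|}\,(1+|||\Gamma|||_1)$ for $\hat\beta_J$. The second is a sharp oracle inequality for $|||\Gamma|||_1<1$, in which only the active variables inside $J$ are counted. For these rates the remainder
$$\lambda_{J,0}\|\hat\beta-\beta^0\|_1,\qquad \lambda_{J,0}\ge\|X_{-J}^T(X_J-X_{-J}\Gamma)\|_\infty/n,\tag{1.1}$$
has to be of order at most $\lambda$. Typically $\lambda_{J,0}\asymp\sqrt{\log p/n}$. So although the conclusion is local, the *whole* vector $\beta^0$ must have approximate sparsity $O(\sqrt{n/\log p})$.

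We remove this requirement when $X_J-X_{-J}\Gamma$ is conditionally centred given $X_{-J}$. There are three results.

* Theorem 2.1 contains both parts of van de Geer's theorem. In it, (1.1) is charged only to the conditional mean of $X_J-X_{-J}\Gamma$. For the centred part, a prediction error bounded by a small constant is enough. The matrix $X_{-J}$ is arbitrary.
* Theorem 3.1 verifies the conditions for sub-Gaussian rows. The only global assumption is a bounded oracle risk, so the Lasso need not even be consistent for prediction.
* Theorem 4.1 treats Gaussian design with arbitrary $\beta^0$ and arbitrary normalized covariance $\Sigma$, and covers all groups at once.

For example, let the design be Gaussian with $\Sigma_{jj}\le1$ and $\Theta=\Sigma^{-1}$. Suppose $\lambda\ge A\sqrt{\operatorname{var}(y)\log(np)/n}$ and $n\ge A^2\log(np)$, where $A$ depends only on $\delta$. Then for every $\beta^0$, with high probability,
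$$|\hat\beta_j-\beta_j^0|\le(1+\delta)\lambda\|\Theta_j\|_1,\qquad j=1,\dots,p .$$

The gain requires randomness in the design: for a fixed design the remainder cannot be deleted (Remark 2.1). We take $\lambda$ non-random and do not optimize the constant $A$.

### 1.1 Related work

Sup-norm bounds under incoherence and irrepresentable conditions are due to Lounici [2] and Wainwright [3]. The results closest to ours that go beyond square-root sparsity are those of Javanmard and Montanari [4] and of Bellec and Zhang [5, Section 5]. The latter obtain the coordinatewise rate $\lambda\|\Theta_j\|_1$ for Gaussian design, assuming that $\beta^0$ is $s$-sparse with $s\log(p/s)/n$ small and that $\Sigma$ satisfies a sparse Riesz condition. Theorem 4.1 needs neither assumption. Theorem 3.1 does not need Gaussian design, and both theorems yield oracle inequalities for groups. We do not treat the smaller tuning level $\sqrt{\log(p/s)/n}$ that [5] allows.

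Distributional results for Gaussian design with $p/n$ bounded are in [6, 7]. Dense coefficient vectors are allowed in [8, 9], which construct special procedures for one coefficient under sparsity of a row of $\Theta$. Here the estimator is the ordinary Lasso and $\Theta$ need not be sparse. Chen, Li, Tian and Zhu [10] show that sup-norm recovery of a sparse signal is much easier when the signal is chosen independently of the design. Lecué and Shang [11] determine the global error of the Lasso for non-sparse signals when $\Sigma$ is diagonal.

Our proofs borrow several ideas.

* The basic inequality along the sub-direction is from [1], and its conversion into a sharp oracle inequality is from [12].
* The representation of the Lasso residual as a projection is classical [13]. It is used to profile out a block of variables in [11].
* Discretizing a parameter and then changing the measure goes back to Le Cam [14]. Our decoupling step is also in the spirit of the information bounds in [15].
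* Random rounding is Maurey's method [16].
* The comparison with the population Lasso follows [17].
* Rotational invariance was used for unpenalized regression in [18]. The scalar $\hat q$ in the proof of Theorem 4.1 plays the role of the degrees-of-freedom adjustment in [5].

### 1.2 Organization of the paper

Section 2 gives the new bound for the remainder and the general theorem. Section 3 applies them to sub-Gaussian rows, and Section 4 concerns Gaussian design. The proofs are collected in Section 5.

## 2 The linear model with partly random design

For $u\in\mathbb R^n$ put $\|u\|_n^2:=u^Tu/n$. For a positive semi-definite matrix $G$ put $\|v\|_G^2:=v^TGv$, and define the compatibility constant
$$\phi^2(G;L,S):=\min\{|S|\,\|v\|_G^2:\ \|v_S\|_1=1,\ \|v_{-S}\|_1\le L\}.$$
We set $|S|/\phi^2(G;L,S):=0$ if $S$ is empty.

Let $\hat\beta$ be any minimizer of $\|Y-X\beta\|_n^2+2\lambda\|\beta\|_1$, where $\lambda>0$, and let $\hat r:=Y-X\hat\beta$. The KKT conditions read
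$$X^T\hat r/n=\lambda\hat z,\qquad\|\hat z\|_\infty\le1,\qquad\hat z_j\hat\beta_j=|\hat\beta_j|\quad\text{for all } j.\tag{2.1}$$

Fix a non-empty set $J$ and a $(p-|J|)\times|J|$ matrix $\Gamma$ with columns $\gamma_j$. Write
$$Z:=X_J-X_{-J}\Gamma=M+W.$$

**Condition 1.** The matrices $X_{-J}$, $\Gamma$ and $M$ are non-random. The rows $w_i$ of $W$ are independent, and for some positive semi-definite $V$,
$$\mathbb E\exp(w_iv)\le\exp(\|v\|_V^2/2)\quad\text{for all } v \text{ and } i.$$

Fixed design is the case $W=0$. A random design is handled by conditioning on $X_{-J}$, with $M=\mathbb E(Z\mid X_{-J})$.

**Condition 2.** The noise is independent of $W$. Its entries are i.i.d. with a positive density $q$ such that, for some $\sigma>0$,
$$\int q^2(t-a)/q(t)\,dt\le\exp(a^2/\sigma^2)\quad\text{for all } a\in\mathbb R.$$

This holds with equality for $N(0,\sigma^2)$ noise. It also holds if $\log q$ is $(1/\sigma)$-Lipschitz, as for Laplace, logistic and Student noise. Indeed, with $t=|a|/\sigma$ the likelihood ratio then has mean one and lies in $[\exp(-t),\exp(t)]$. Its second moment is therefore at most $2\cosh t-1\le\exp(t^2)$.

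### 2.1 The remainder term

Decompose
$$X(\hat\beta-\beta^0)=Z(\hat\beta_J-\beta_J^0)+\hat f,\qquad\hat f:=X_{-J}\big\{\hat\beta_{-J}-\beta^0_{-J}+\Gamma(\hat\beta_J-\beta^0_J)\big\}.\tag{2.2}$$
The remainder (1.1) results from applying Hölder's inequality to $Z^T\hat f/n$. We treat $W^T\hat f/n$ differently. Once the value $\theta$ of $\hat\beta_J-\beta^0_J$ is specified, $\hat f$ depends on $W$ only through $\epsilon-W\theta$, and the noise hides most of $W\theta$.

Fix a non-random candidate oracle $\beta_J\in\mathbb R^{|J|}$ with active set $S\subset J$, and put
$$\hat v:=\hat\beta_J-\beta_J,\qquad d:=\beta_J-\beta_J^0.$$
Fix also a non-random centring $f^*\in\mathbb R^n$. One may take $f^*=0$ in sparse models; another choice will be used for dense ones. Let $0<\alpha<1$, $0<\rho\le1/2$ and $B>0$ with $B^2\ge\max_jV_{jj}$. Define
$$\lambda_0:=B\sigma\sqrt{2\log(4|J|/\alpha)/n},$$
$$\mathcal T_{\rm pred}:=\Big\{\|\hat f-f^*\|_n\le\rho\sigma,\ \ \max_{j\in J}\big(\|X_j\|_n\vee\|Z_j\|_n\vee\|W_j\|_n\big)\le B\Big\},$$
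where $X_j$, $Z_j$ and $W_j$ denote columns.

**Lemma 2.1.** *Under Conditions 1 and 2 there is an event $\mathcal T_0$ of probability at least $1-\alpha$ such that on $\mathcal T_0\cap\mathcal T_{\rm pred}$,*
$$|\hat v^TW^T(\hat f-f^*)|/n\le\sqrt\rho\,\big(\|\hat v\|_V^2+2\|W\hat v\|_n^2+4\lambda_0\|\hat v\|_1\big)+2\rho^{3/2}\|Wd\|_n^2.$$

The right-hand side involves only coordinates in $J$.

### 2.2 Bounds for a group of variables

For non-negative $\lambda_\epsilon,\bar\lambda_\epsilon,\lambda_{\rm rem}$ and for $\kappa\ge1$, let
$$\mathcal T_\epsilon:=\big\{|v^TZ^T(\epsilon-f^*)|/n\le\lambda_\epsilon\|v\|_1+\bar\lambda_\epsilon\|Zv\|_n\ \text{ for all } v\big\},$$
$$\mathcal T_{\rm rem}:=\big\{\|M^T(\hat f-f^*)\|_\infty/n\le\lambda_{\rm rem}\big\},$$
$$\mathcal T_\kappa:=\big\{\|\hat v\|_V^2\vee\|W\hat v\|_n^2\le\kappa(\|Z\hat v\|_n^2+\lambda_0\|\hat v\|_1)\big\}.$$
The last event is a rough comparison of theoretical and empirical norms within the group. If $M=0$ one can take $\lambda_{\rm rem}=0$. Let $\hat\phi_J^2$ be the smallest eigenvalue of $Z^TZ/n$, and set
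$$\omega:=7\kappa\sqrt\rho,\qquad\lambda_*:=\lambda_\epsilon+\lambda_{\rm rem}+\omega\lambda_0.$$

**Theorem 2.1.** *Assume Conditions 1 and 2 and $\omega<1/2$. The following statements hold on $\mathcal T_0\cap\mathcal T_{\rm pred}\cap\mathcal T_\kappa\cap\mathcal T_\epsilon\cap\mathcal T_{\rm rem}$.*

**Part I.** *For the choice $\beta_J=\beta_J^0$,*
$$(1-\omega)\|Z(\hat\beta_J-\beta_J^0)\|_n\le\bar\lambda_\epsilon+\frac{\sqrt{|J|}}{\hat\phi_J}\Big(\lambda_*+\lambda(1+|||\Gamma|||_1)\Big).$$

**Part II.** *Let $\lambda_1\ge0$ and*
$$\Psi(v):=(\lambda_*+\lambda_1)\|v\|_1+\lambda\big(\|v_S\|_1-\|v_{J\setminus S}\|_1+\|\Gamma v\|_1\big).$$
*If $\Lambda\ge0$ satisfies $\Psi(v)\le\Lambda\|Zv\|_n$ for all $v$, then*
$$\|Z(\hat\beta_J-\beta^0_J)\|_n^2+2\lambda_1\|\hat\beta_J-\beta_J\|_1\le\|Zd\|_n^2+4\rho^{3/2}\|Wd\|_n^2+\frac{(\Lambda+\bar\lambda_\epsilon)^2}{1-2\omega}.$$
*When $\lambda_2:=\lambda(1-|||\Gamma|||_1)-\lambda_*-\lambda_1>0$, one may take*
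$$\Lambda^2=4\lambda^2|S|\big/\phi^2(Z^TZ/n;\,2\lambda/\lambda_2-1,\,S).\tag{2.3}$$
*With no condition on $\Gamma$, one may take*
$$\Lambda^2=\hat\phi_J^{-2}\sum_{j\in J}\Big(\lambda_*+\lambda_1+\lambda\big(\|\gamma_j\|_1-1+2\cdot1\{j\in S\}\big)\Big)_+^2.\tag{2.4}$$

*If $W=0$, both parts hold with $\omega=0$ on $\mathcal T_\epsilon\cap\mathcal T_{\rm rem}$ alone, and Condition 2 is not needed.*

**Fixed design.** Take $W=0$ and $f^*=0$, and let $\Gamma$ be the nodewise Lasso. Then $\mathcal T_{\rm rem}$ always holds with
$$\lambda_{\rm rem}=\lambda_{J,0}\big(\|\hat\beta_{-J}-\beta^0_{-J}\|_1+|||\Gamma|||_1\|\hat\beta_J-\beta^0_J\|_1\big).$$
Part I with $\lambda_\epsilon=0$ gives Part I of [1, Theorem 2.1]. Part II with $\bar\lambda_\epsilon=0$ and (2.3) gives its second part, with the compatibility constant written for $Z$ rather than $X$. The choice (2.4) interpolates between the two parts: an inactive variable is charged only for the amount by which it violates the irrepresentable condition.

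**Remark 2.1.** For $M$, a small prediction error is not enough. Let $J=\{1\}$ and $p=s+1$. Let $\zeta,X_2,\dots,X_p$ be orthonormal for $\|\cdot\|_n$, and put $X_1=\zeta+\lambda\sum_{k\ge2}X_k$. The nodewise Lasso at level $\lambda_{J,0}=\lambda$ returns $\Gamma=0$. Without noise, and with all entries of $\beta^0$ large and positive, we have $\hat\beta-\beta^0=-\lambda(X^TX/n)^{-1}\mathbf 1$. Hence
$$\hat\beta_1-\beta_1^0=\lambda(\lambda s-1),\qquad\|X(\hat\beta-\beta^0)\|_n^2=\lambda^2s+\lambda^2(\lambda s-1)^2.$$
For $\lambda^{-1}\ll s\ll\lambda^{-2}$ the prediction error vanishes, whereas $|\hat\beta_1-\beta_1^0|/\lambda\to\infty$.

## 3 Sub-Gaussian random design

From now on the rows of $(X,Y)$ are i.i.d. copies of $(x,y)$, and $n\ge2$. The noise $y-x\beta^0$ is $N(0,\sigma^2)$ and independent of $x$. The row vector $x$ is centred, with a possibly singular covariance matrix $\Sigma$ such that $\Sigma_{jj}\le1$. For some $K\ge1$,
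$$\mathbb E\exp(xb)\le\exp(K^2\|b\|_\Sigma^2/2)\quad\text{for all } b.$$
Put $\nu:=\sqrt{\log(np)/n}$.

Let $x_{-J}\Gamma_J$ be the $L_2$-projection of $x_J$ on the linear span of $x_{-J}$. Let $w:=x_J-x_{-J}\Gamma_J$ have covariance $\Sigma^J$. Write $\|v\|_J:=\|v\|_{\Sigma^J}$, and let $\phi_J^2$ be the smallest eigenvalue of $\Sigma^J$.

**Condition 3.** Almost surely, $\mathbb E[\exp(wv)\mid x_{-J}]\le\exp(K^2\|v\|_J^2/2)$ for all $v$.

This says that the regression of $x_J$ on $x_{-J}$ is linear, with sub-Gaussian and possibly heteroscedastic errors. It holds for Gaussian designs and for Gaussian scale mixtures with bounded scale. It also holds whenever $w$ is independent of $x_{-J}$, whatever the dependence within each of these two blocks.

The global oracle risk is
$$\mathcal E(\lambda):=\inf_{b\in\mathbb R^p,\ T\subset\{1,\dots,p\}}\Big\{\|b-\beta^0\|_\Sigma^2+\lambda\|b_{-T}\|_1+\frac{\lambda^2|T|}{\phi^2(\Sigma;4,T)}\Big\}.$$
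For $0<\delta\le1/4$ and a candidate $\beta_J$ with active set $S$, the local oracle risk is
$$\mathcal R_J(\beta_J):=\|\beta_J-\beta_J^0\|_J^2+\frac{4\lambda^2|S|}{\phi^2(\Sigma^J;2/\delta,S)}.$$

**Theorem 3.1.** *Let $D\ge1$ and $0<\delta\le1/4$. There are constants $A$ and $C$, depending only on $(K,D,\delta)$, with the following property. Assume Condition 3, $\sigma>0$, $\nu\le1/A$, $\lambda\ge A\sigma\nu$ and*
$$\mathcal E(\lambda)\le D\sigma^2.\tag{3.1}$$

**Part I.** *If $\lambda^2|J|/\phi_J^2\le D\sigma^2$, then with probability at least $1-C/(np)$,*
$$\|\hat\beta_J-\beta_J^0\|_J\le(1+\delta)\,\lambda\,(1+|||\Gamma_J|||_1)\sqrt{|J|}/\phi_J.\tag{3.2}$$

**Part II.** *If $|||\Gamma_J|||_1\le1-4\delta$ and $\mathcal R_J(\beta_J)\le D\sigma^2$, then with probability at least $1-C/(np)$,*
$$\|\hat\beta_J-\beta_J^0\|_J^2+2\delta\lambda\|\hat\beta_J-\beta_J\|_1\le(1+\delta)\,\mathcal R_J(\beta_J).$$

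**Remark 3.1.** Condition (3.1) asks for a bounded oracle risk, not a small one. For $\lambda=A\sigma\nu$ it holds in each of the following cases.

1. The support $T$ of $\beta^0$ satisfies $|T|/\phi^2(\Sigma;4,T)\le Dn/(A^2\log(np))$.
2. $\|\beta^0\|_1\le(D\sigma/A)\sqrt{n/\log(np)}$.
3. $\|\beta^0\|_\Sigma^2\le D\sigma^2$.

Sums of three such vectors are covered as well, with $D/3$ in place of $D$ for each summand. The second and third cases involve no eigenvalue of $\Sigma$, and the third involves no sparsity.

**Standard asymptotic scenario.** Suppose that $p\ge n$ and $\log p=o(n)$, that $K,D,\delta,\sigma$ are fixed, and that $\lambda=A\sigma\nu$. Assume Condition 3 and (3.1), and let the eigenvalues of $\Sigma^J$ stay away from zero and infinity. If $|||\Gamma_J|||_1=O(1)$ and $|J|\log p=o(n)$, then
$$\|\hat\beta_J-\beta^0_J\|_2^2=O_{\mathbb P}(|J|\log p/n).$$
If $|||\Gamma_J|||_1\le1-4\delta$, take for $\beta_J$ the vector $\beta_J^0$ hard-thresholded at $\lambda$. For groups of any size this gives
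$$\|\hat\beta_J-\beta^0_J\|_2^2=O_{\mathbb P}\Big(\sum_{j\in J}\min\{|\beta_j^0|^2,\ \log p/n\}\Big),$$
provided the sum tends to zero. These are the rates of [1]. They now hold even when $\|X(\hat\beta-\beta^0)\|_n$ stays away from zero and $\|\hat\beta-\beta^0\|_1$ diverges.

## 4 Gaussian design

For Gaussian $x$, a different argument treats all groups together, gives leading constant one, and makes (3.1) optional. Let $\bar\sigma>0$ be given by either of the following.

* **Case (a):** $\bar\sigma^2=\mathbb Ey^2$. Nothing is assumed about $\beta^0$, and $\sigma=0$ is allowed.
* **Case (b):** $\bar\sigma=\sigma$, and (3.1) holds.

**Theorem 4.1.** *Let $x\sim N(0,\Sigma)$ with $\Sigma_{jj}\le1$. There are constants $A_0$ and $C$, universal in case (a) and depending only on $D$ in case (b), with the following property. If $\nu\le1/A_0$ and $\lambda\ge A_0\bar\sigma\nu$, then with probability at least $1-C/(np)$,*
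$$\|\Sigma(\hat\beta-\beta^0)+\lambda\hat z\|_\infty\le C(\bar\sigma+\lambda)\,\nu.$$

**Corollary 4.1.** *Let $0<\delta\le1/4$ and $A:=A_0\vee(2C/\delta)$. Suppose $\nu\le1/A$ and $\lambda\ge A\bar\sigma\nu$. On the event of Theorem 4.1 the following statements hold simultaneously.*

**Groups.** *Inequality (3.2) holds for every $J$.*

**Sharp oracle inequalities.** *For every $J$ with $|||\Gamma_J|||_1\le1-4\delta$ and every $\beta_J$,*
$$\|\hat\beta_J-\beta_J^0\|_J^2+2\delta\lambda\|\hat\beta_J-\beta_J\|_1\le\mathcal R_J(\beta_J).\tag{4.1}$$

**Single coefficients.** *If $\Theta=\Sigma^{-1}$ exists, then for every $j$,*
$$|\hat\beta_j-\beta_j^0+\lambda\Theta_j^T\hat z|\le\delta\lambda\|\Theta_j\|_1,\qquad\text{and so}\qquad|\hat\beta_j-\beta^0_j|\le(1+\delta)\lambda\|\Theta_j\|_1.\tag{4.2}$$

**Remark 4.1.** The leading constant in (4.2) is attained. Suppose the support $T$ of $\Theta_j$ satisfies $\lambda^2|T|/\phi^2(\Sigma;4,T)\le D\sigma^2$. Take $\beta^0=t\,\mathrm{sign}(\Theta_j)$ with $t>2\lambda|||\Theta|||_1$, so that case (b) applies. The second bound in (4.2) forces $\hat z_k=\mathrm{sign}(\Theta_{kj})$ for $k\in T$. The first bound then gives $|\hat\beta_j-\beta^0_j|\ge(1-\delta)\lambda\|\Theta_j\|_1$.

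## 5 Proofs

### 5.1 Proofs for Section 2: The linear model with partly random design

**Proof of Lemma 2.1.** Put $m:=|J|$, $\ell:=\log(4m/\alpha)$ and $\eta:=\rho\lambda_0/B^2$.

*Step 1: profiling.* Let $\Pi$ be the Euclidean projection on the non-random convex set $\mathcal C:=\{r:\|X_{-J}^Tr\|_\infty\le n\lambda\}$. By (2.1), $\hat r\in\mathcal C$, and $(X_{-J}\hat\beta_{-J})^T(r-\hat r)\le0$ for all $r\in\mathcal C$. Hence $\hat r=\Pi(Y-X_J\hat\beta_J)$. Define
$$f(\theta):=\epsilon-Z\theta-\Pi(X_{-J}\beta^0_{-J}+\epsilon-X_J\theta),\qquad\theta\in\mathbb R^m.$$
By (2.2), $f(d+\hat v)=\hat f$.

Let $F(v)$ be the projection of $f(d+v)-f^*$ on the ball $\{\|\cdot\|_n\le\rho\sigma\}$. On $\mathcal T_{\rm pred}$ we have $F(\hat v)=\hat f-f^*$. Projections are contractions, so
$$\|F(v)-F(v')\|_n\le\|Z(v-v')\|_n+\|X_J(v-v')\|_n.\tag{5.1}$$
Both $Z-W$ and $X_J-W$ are non-random. Therefore $F(v)=G_v(\epsilon-W(d+v))$ for a non-random continuous map $G_v$ with $\|G_v(\cdot)\|_n\le\rho\sigma$.

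*Step 2: decoupling at one point.* Fix $v$ and put $\theta:=d+v$. We may assume $\|v\|_V>0$, since otherwise $Wv=0$ almost surely. Let
$$T(W,u):=\frac{(Wv)^TG_v(u)}{\sqrt n\,\rho\sigma\|v\|_V},\qquad u\in\mathbb R^n.$$
For fixed $u$, Condition 1 gives $\mathbb E\exp(tT(W,u))\le\exp(t^2/2)$ for all $t$. Integrating over $t\sim N(0,1/2)$ yields $\mathbb E\exp(T^2(W,u)/4)\le\sqrt2$.

By Condition 2 and the Cauchy–Schwarz inequality, for every $a\in\mathbb R^n$ and measurable $\psi\ge0$,
$$\mathbb E\psi(\epsilon+a)\le\big(\mathbb E\psi^2(\epsilon)\big)^{1/2}\exp\big(\|a\|_2^2/(2\sigma^2)\big).$$
Apply this conditionally on $W$, with $a=-W\theta$ and $\psi=\exp(T^2(W,\cdot)/8)$. Jensen's inequality and the independence of $W$ and $\epsilon$ then give
$$\mathbb E\exp\Big\{\frac{T^2(W,\epsilon-W\theta)}8-\frac{\|W\theta\|_2^2}{2\sigma^2}\Big\}\le\Big(\mathbb E\exp\frac{T^2(W,\epsilon)}4\Big)^{1/2}\le2^{1/4}.$$
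By Markov's inequality, except with probability at most $2^{1/4}\exp(-t)$,
$$|(Wv)^TF(v)|/n\le2\rho\|v\|_V\sqrt{2\sigma^2t/n+\|W\theta\|_n^2}.$$

*Step 3: a grid.* Apply Step 2 to each non-zero $v\in\eta\mathbb Z^m$, with $t=\ell\|v\|_1/\eta$. Put $b:=\exp(-\ell)=\alpha/(4m)\le1/4$. Since $\log\frac{1+b}{1-b}\le32b/15$, the total failure probability is at most
$$2^{1/4}\Big[\Big(\frac{1+b}{1-b}\Big)^m-1\Big]\le2^{1/4}\big[\exp(8\alpha/15)-1\big]\le\alpha.$$
Let $\mathcal T_0$ be the event that no failure occurs. We have $2\sigma^2t/n=\lambda_0\|v\|_1/\rho$. So on $\mathcal T_0$, for all $v\in\eta\mathbb Z^m$,
$$\begin{aligned}|(Wv)^TF(v)|/n&\le2\sqrt\rho\,\|v\|_V\sqrt{\lambda_0\|v\|_1+\rho\|W(d+v)\|_n^2}\\&\le\sqrt\rho\,\big(\|v\|_V^2+\lambda_0\|v\|_1+\rho\|W(d+v)\|_n^2\big).\end{aligned}\tag{5.2}$$

*Step 4: rounding.* Fix an outcome in $\mathcal T_0\cap\mathcal T_{\rm pred}$ and an arbitrary $v\in\mathbb R^m$. Round the coordinates of $v$ independently and without bias to their neighbours in $\eta\mathbb Z$. Call the result $v'$, and write $\mathbb E'$ for expectation over the rounding. Because zero is a grid point,
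$$\mathbb E'v'=v,\qquad\mathbb E'\|v'\|_1=\|v\|_1,\qquad\mathbb E'(v'_j-v_j)^2\le\eta|v_j|.$$

Put $\chi:=\lambda_0\|v\|_1$, so that $B^2\eta\|v\|_1=\rho\chi$. Rounding increases each of $\|v\|_V^2$, $\|Wv\|_n^2$ and $\|W(d+v)\|_n^2$ by at most $\rho\chi$ in expectation. By (5.1), $\mathbb E'\|F(v)-F(v')\|_n^2\le4\rho\chi$. Now
$$(Wv)^TF(v)/n=\mathbb E'(Wv')^TF(v')/n+\mathbb E'(Wv')^T\big(F(v)-F(v')\big)/n.$$
By (5.2), the first term is in absolute value at most
$$\sqrt\rho\,\big(\|v\|_V^2+\rho\|W(d+v)\|_n^2+(1+\rho+\rho^2)\chi\big).$$
By Cauchy–Schwarz, the second is in absolute value at most
$$2\sqrt{\rho\chi}\sqrt{\|Wv\|_n^2+\rho\chi}\le\sqrt\rho\,\big(\|Wv\|_n^2+(1+\rho)\chi\big).$$
As $\rho\le1/2$, we have $2+2\rho+\rho^2\le4$ and $\rho\|W(d+v)\|_n^2\le\|Wv\|_n^2+2\rho\|Wd\|_n^2$. Taking $v=\hat v$ finishes the proof. $\square$

**Proof of Theorem 2.1.** Put $\hat\theta:=\hat\beta_J-\beta^0_J=d+\hat v$. By (2.1), $Z^T\hat r/n=\lambda(\hat z_J-\Gamma^T\hat z_{-J})$. By (2.2), $\hat r=\epsilon-Z\hat\theta-\hat f$. Thus
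$$\hat v^TZ^TZ\hat\theta/n=\hat v^TZ^T(\epsilon-f^*)/n-\hat v^T(M+W)^T(\hat f-f^*)/n-\lambda\hat v^T\hat z_J+\lambda(\Gamma\hat v)^T\hat z_{-J}.$$
Here $-\hat v^T\hat z_J\le\|\hat v_S\|_1-\|\hat v_{J\setminus S}\|_1$. By Lemma 2.1 and the definition of $\mathcal T_\kappa$,
$$|\hat v^TW^T(\hat f-f^*)|/n\le\omega\big(\|Z\hat v\|_n^2+\lambda_0\|\hat v\|_1\big)+2\rho^{3/2}\|Wd\|_n^2.$$
If $W=0$, this last inequality is trivially true with $\omega=0$. Collecting terms, we obtain
$$\hat v^TZ^TZ\hat\theta/n+\lambda_1\|\hat v\|_1\le\Psi(\hat v)+\bar\lambda_\epsilon\|Z\hat v\|_n+\omega\|Z\hat v\|_n^2+2\rho^{3/2}\|Wd\|_n^2.\tag{5.3}$$

**Part I.** Take $d=0$ and $\lambda_1=0$ in (5.3). Then use $\Psi(v)\le(\lambda_*+\lambda(1+|||\Gamma|||_1))\|v\|_1$ and $\|v\|_1\le\sqrt{|J|}\,\|Zv\|_n/\hat\phi_J$.

**Part II.** Multiply (5.3) by two and insert
$$2\hat v^TZ^TZ\hat\theta/n=\|Z\hat\theta\|_n^2+\|Z\hat v\|_n^2-\|Zd\|_n^2.\tag{5.4}$$
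The oracle inequality follows from $2at-(1-2\omega)t^2\le a^2/(1-2\omega)$, with $a=\Lambda+\bar\lambda_\epsilon$ and $t=\|Z\hat v\|_n$.

For (2.3), note that $\Psi(v)\le2\lambda\|v_S\|_1-\lambda_2\|v\|_1$. The right-hand side is positive only if $\|v_{J\setminus S}\|_1\le(2\lambda/\lambda_2-1)\|v_S\|_1$, and in that case the compatibility constant applies. For (2.4), use $\|\Gamma v\|_1\le\sum_j\|\gamma_j\|_1|v_j|$ and Cauchy–Schwarz. $\square$

### 5.2 Proofs for Section 3: Sub-Gaussian random design

Below, $C$ may change from line to line. It may depend on $K$, on $D$ when (3.1) is assumed, and on $\delta$ in the proof of Theorem 3.1. It never depends on $A$. "With high probability" means with probability at least $1-C/(np)$.

We use two standard facts.

**(F1)** *Bernstein's inequality* [19, Lemma 2.7.7 and Theorem 2.8.1]. Let $(\xi_i,\xi_i')$, $i\le n$, be i.i.d. pairs of sub-Gaussian variables with parameters $a$ and $a'$, and let $\nu\le1$. With probability at least $1-2(np)^{-2}$,
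$$\Big|n^{-1}\sum_i\xi_i\xi_i'-\mathbb E\xi_1\xi_1'\Big|\le Caa'\nu.$$

**(F2)** *The matrix deviation inequality* [20; 19, Section 9.1]. Let $G$ have $n$ independent isotropic $K$-sub-Gaussian rows. Let $\mathcal U$ be a bounded set with Gaussian width $\mathrm w(\mathcal U)$. With probability at least $1-2\exp(-t^2)$,
$$\sup_{u\in\mathcal U}\big|\|Gu\|_2-\sqrt n\|u\|_2\big|\le CK^2\Big(\mathrm w(\mathcal U)+t\sup_{u\in\mathcal U}\|u\|_2\Big).$$

Apply (F2), within the range of $\Sigma$, to the image of the unit $\ell_1$-ball under $\Sigma^{1/2}$. This set has width at most $\sqrt{2\log(2p)}$ and radius at most one. So with high probability
$$\big|\|Xb\|_n-\|b\|_\Sigma\big|\le C\nu\|b\|_1\quad\text{for all } b.\tag{5.5}$$

Let $\beta^*$ minimize $\|\beta-\beta^0\|_\Sigma^2+2\lambda\|\beta\|_1$. Put
$$e:=y-x\beta^*,\qquad\mathbf e:=Y-X\beta^*,\qquad\tau^2:=\mathbb Ee^2,\qquad g:=\hat\beta-\beta^*.$$
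Then $\mathbb Ex^Te=\Sigma(\beta^0-\beta^*)=\lambda z^*$, where $z^*$ is a subgradient of $\|\cdot\|_1$ at $\beta^*$. By (F1), with high probability
$$\|X^T\mathbf e/n-\lambda z^*\|_\infty\le C\tau\nu,\qquad\big|\|\mathbf e\|_n^2-\tau^2\big|\le C\tau^2\nu.\tag{5.6}$$

The next lemma contains all the global information we need. It does not require Gaussian design.

**Lemma 5.1.** *Let $\bar\sigma$ be as in case (a) or (b) of Section 4. Suppose $\lambda\ge A\bar\sigma\nu$ and $\nu\le1/A$, with $A$ large enough. Then $0<\tau\le C\bar\sigma$, and with high probability*
$$\lambda\|g\|_1\le C\bar\sigma\tau,\qquad\nu\|g\|_1\le C\tau/A,\qquad\|Xg\|_n+\|g\|_\Sigma\le C\tau/\sqrt A.$$

**Proof.** We have $\hat r=\mathbf e-Xg$ and $g^T(\hat z-z^*)\ge0$. Hence (2.1) and (5.6) give
$$\|Xg\|_n^2=g^T(X^T\mathbf e/n-\lambda\hat z)\le C\tau\nu\|g\|_1.\tag{5.7}$$
In view of (5.5) and (5.7), it suffices to prove the bounds on $\tau$ and on $\lambda\|g\|_1$.

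*Case (a).* If $\tau=0$, then $z^*=0$, so $\beta^*=0$ and $y=0$, which is excluded. The two sets of KKT conditions give
$$\lambda\|\beta^*\|_1=\mathbb Eey-\tau^2\le\tau\bar\sigma-\tau^2,\qquad\lambda\|\hat\beta\|_1=\hat r^TY/n-\|\hat r\|_n^2\le\|\hat r\|_n\|Y\|_n.$$
In particular $\tau\le\bar\sigma$. With high probability $\|Y\|_n\le2\bar\sigma$ and $\|\hat r\|_n\le2\tau+\|Xg\|_n$. By (5.7), the ratio $t:=\lambda\|g\|_1/(\bar\sigma\tau)$ then satisfies $t\le5+2\sqrt{Ct/A}$. Hence $t\le C$.

*Case (b).* Choose $(b,T)$ for which the expression defining $\mathcal E(\lambda)$ is at most $2D\sigma^2$. Put $s_T:=|T|/\phi^2(\Sigma;4,T)$ and $u:=\hat\beta-b$. With high probability, $\|X^T\epsilon\|_\infty/n\le\lambda/2$ and $\|X(b-\beta^0)\|_n^2\le2\|b-\beta^0\|_\Sigma^2$. Moreover,
$$-u^T\hat z\le\|b\|_1-\|\hat\beta\|_1\le\|u_T\|_1-\|u_{-T}\|_1+2\|b_{-T}\|_1.$$
Multiplying (2.1) by $2u^T$ and using the analogue of (5.4), we find
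$$\|X(\hat\beta-\beta^0)\|_n^2+\|Xu\|_n^2+\lambda\|u_{-T}\|_1\le3\lambda\|u_T\|_1+8D\sigma^2.\tag{5.8}$$

Suppose $\lambda\|u_T\|_1>8D\sigma^2$. Then $\|u_{-T}\|_1\le4\|u_T\|_1$ and $\|Xu\|_n^2\le4\lambda\|u_T\|_1$. By compatibility and (5.5),
$$\|u_T\|_1\le\sqrt{s_T}\big(\|Xu\|_n+5C\nu\|u_T\|_1\big).$$
Since $\nu^2s_T\le2D/A^2$, this gives $\|u_T\|_1\le2\sqrt{s_T}\|Xu\|_n$ for large $A$. It follows that $\lambda\|u_T\|_1\le16\lambda^2s_T\le32D\sigma^2$.

So $\lambda\|u_T\|_1\le32D\sigma^2$ in any case, and (5.8) yields $\lambda\|\hat\beta-b\|_1\le C\sigma^2$. The same argument for the population KKT conditions, with $\|\cdot\|_\Sigma$ as norm and no noise, gives $\|\beta^*-\beta^0\|_\Sigma^2+\lambda\|\beta^*-b\|_1\le C\sigma^2$. Hence $\sigma\le\tau\le C\sigma$ and $\lambda\|g\|_1\le C\sigma\tau$. $\square$

We also need a deterministic lemma, which is the argument of [1] at the population level.

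**Lemma 5.2.** *Suppose $\|\Sigma(b-\beta^0)+\lambda z\|_\infty\le\delta\lambda$, where $z$ is a subgradient of $\|\cdot\|_1$ at $b$. Then, with $b$ in place of $\hat\beta$, inequality (3.2) holds for every $J$, and (4.1) holds for every $\beta_J$ whenever $|||\Gamma_J|||_1\le1-4\delta$.*

**Proof.** Put $v:=b_J-\beta_J$, $d:=\beta_J-\beta_J^0$ and $\gamma:=|||\Gamma_J|||_1$. Let $c\in\mathbb R^p$ equal $v$ on $J$ and $-\Gamma_Jv$ elsewhere. Since $xc=wv$ is uncorrelated with $x_{-J}$, we have $c^T\Sigma(b-\beta^0)=v^T\Sigma^J(v+d)$. Therefore
$$v^T\Sigma^J(v+d)\le2\lambda\|v_S\|_1+\lambda\big(\gamma-1+\delta(1+\gamma)\big)\|v\|_1.$$
The right-hand side is at most $(1+\delta)\lambda(1+\gamma)\|v\|_1$. Taking $d=0$ and using $\|v\|_1\le\sqrt{|J|}\,\|v\|_J/\phi_J$ gives (3.2).

If $\gamma\le1-4\delta$, then
$$v^T\Sigma^J(v+d)+\delta\lambda\|v\|_1\le2\lambda\|v_S\|_1-\delta\lambda\|v\|_1\le\frac{2\lambda\sqrt{|S|}\,\|v\|_J}{\phi(\Sigma^J;2/\delta,S)}.$$
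Now (4.1) follows from the analogue of (5.4) and $2at-t^2\le a^2$. $\square$

**Proof of Theorem 3.1.** We apply Theorem 2.1 conditionally on $X_{-J}$, with
$$\Gamma=\Gamma_J,\quad M=0,\quad V=K^2\Sigma^J,\quad B=2K,\quad\alpha=1/(np),$$
$$f^*=X_{-J}\{\beta^*_{-J}-\beta^0_{-J}+\Gamma_J(\beta^*_J-\beta^0_J)\}.$$
Then $Z=W$, $\lambda_{\rm rem}=0$ and $\sigma\nu\le\lambda_0\le C\sigma\nu$. As in (5.5), with high probability
$$\big|\|Wv\|_n-\|v\|_J\big|\le C\nu\|v\|_1\quad\text{for all } v.\tag{5.9}$$
We verify that the remaining events have high probability, using Lemma 5.1 in case (b).

The entries of $\epsilon-f^*$ are i.i.d., $K\tau$-sub-Gaussian and uncorrelated with the corresponding rows of $W$. By (F1), $\mathcal T_\epsilon$ holds with $\lambda_\epsilon=C\sigma\nu$ and $\bar\lambda_\epsilon=0$. The column bounds in $\mathcal T_{\rm pred}$ also follow from (F1).

Next, $\hat f-f^*=Xg-Wg_J$ and $\|g_J\|_J\le\|g\|_\Sigma$. By (5.9),
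$$\|\hat f-f^*\|_n\le\|Xg\|_n+\|g\|_\Sigma+C\nu\|g\|_1\le C\sigma/\sqrt A.$$
So $\mathcal T_{\rm pred}$ holds with $\rho=C/\sqrt A$. In each part we show that $\mathcal T_\kappa$ holds with $\kappa\le C$. For large $A$ this gives $\omega\le CA^{-1/4}$ and $\lambda_*\le C\lambda/A$.

**Part I.** For all $v$,
$$\nu\|v\|_1\le\nu\sqrt{|J|}\,\|v\|_J/\phi_J\le\sqrt D\,\|v\|_J/A.$$
By (5.9), $\|Wv\|_n\ge(1-C/A)\|v\|_J$. Thus $\kappa=4K^2$ is admissible and $\hat\phi_J\ge(1-C/A)\phi_J$. Part I of Theorem 2.1 gives (3.2) for large $A$.

**Part II.** Write $\mathcal R:=\mathcal R_J(\beta_J)$. Lemma 5.2 with $b=\beta^*$ gives $2\delta\lambda\|\beta^*_J-\beta_J\|_1\le\mathcal R\le D\sigma^2$. Together with Lemma 5.1 this shows that $\lambda\|\hat v\|_1\le C\sigma^2$. Hence $\nu^2\|\hat v\|_1^2\le C\lambda_0\|\hat v\|_1$, and by (5.9) $\mathcal T_\kappa$ holds with $\kappa\le C$.

Take $\lambda_1=\delta\lambda$. For large $A$ we have $\lambda_*\le2\delta\lambda$, so $\lambda_2\ge\delta\lambda$. On the cone $\|v_{J\setminus S}\|_1\le(2/\delta)\|v_S\|_1$, the bound $\mathcal R\le D\sigma^2$ gives $\nu\|v\|_1\le C\|v\|_J/A$. By (5.9),
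$$\phi(W^TW/n;2/\delta,S)\ge(1-C/A)\,\phi(\Sigma^J;2/\delta,S).$$
By (F1), $\|Wd\|_n^2\le(1+C/A)\|d\|_J^2$ with high probability. Part II of Theorem 2.1, with (2.3), now yields
$$\|W(d+\hat v)\|_n^2+2\delta\lambda\|\hat v\|_1\le(1+CA^{-1/4})\mathcal R.$$

It remains to pass to the theoretical norm. For large $A$, the last display places $d+\hat v$ in the non-random set $d+\{v:\|v\|_1\le\mathcal R/(\delta\lambda)\}$. Apply (F2) to the image of this set under $(\Sigma^J)^{1/2}$. With high probability,
$$\|d+\hat v\|_J\le\|W(d+\hat v)\|_n+C\nu\big(\sqrt{\mathcal R}+\mathcal R/\lambda\big)\le\|W(d+\hat v)\|_n+C\sqrt{\mathcal R}/A.$$
The last two displays prove the claim for large $A$. $\square$

### 5.3 Proofs for Section 4: Gaussian design

**Proof of Theorem 4.1.** We work on the events of (5.6) and Lemma 5.1. Take $A_0$ so large that $\|g\|_\Sigma\le\tau/2$ and $\|\hat r\|_n\le3\tau$. Since $\lambda z^*=\mathbb Ex^Te$, we have $|\lambda g^Tz^*|\le\tau\|g\|_\Sigma\le\tau^2/2$. We may therefore define
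$$\hat q:=\frac{\mathbf e^T\hat r/n}{\tau^2-\lambda g^Tz^*}.$$
By $\hat r=\mathbf e-Xg$, (5.6) and Lemma 5.1, for large $A_0$,
$$|\hat q-1|\le C\nu(1+\|g\|_1/\tau)\le C\nu(1+\bar\sigma/\lambda)\le1/2.\tag{5.10}$$
We shall prove that with high probability
$$\|\hat q\,\Sigma(\hat\beta-\beta^0)+\lambda\hat z\|_\infty\le C\tau\nu.\tag{5.11}$$
The theorem follows from this. Indeed, dividing by $\hat q$ and using (5.10),
$$\|\Sigma(\hat\beta-\beta^0)+\lambda\hat z\|_\infty\le2C\tau\nu+2\lambda|\hat q-1|\le C(\bar\sigma+\lambda)\nu.$$

*Step 1: two directions.* Fix $j$. If $x_j$ is a multiple of $e$, the $j$-th coordinate in (5.11) vanishes by the definition of $\hat q$. Otherwise write $x_j=c_1\xi_1+c_2\xi_2$, where $\xi_1:=e/\tau$ and $\xi_2$ is the standardized residual of $x_j$ on $\xi_1$. Then $|c_2|\le1$.

Put $\xi:=(\xi_1,\xi_2)$ and $H:=\mathbb E\xi^Tx$. Let $U$ be the $n\times2$ matrix of sample values of $\xi$, and set $X^\perp:=X-UH$. The entries of $U$ are i.i.d. standard normal, and $U$ is independent of $X^\perp$. For $u\in\mathbb R^p$ define
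$$a(u):=\mathbb E\xi^T(e-xu)=(\tau,0)^T-Hu.$$
Then $Y-X(\beta^*+u)=Ua(u)-X^\perp u$.

Let $\hat a:=a(g)$ and $\hat\mu:=U^T\hat r/n$. As $\|Hg\|_2\le\|g\|_\Sigma\le\tau/2$, we have $\hat a_1\ge\tau/2$ and $\|\hat a\|_2\le2\tau$. With $c:=(c_1,c_2)^T$,
$$\hat q=\hat\mu_1/\hat a_1,\qquad\lambda\hat z_j=c^T\hat\mu,\qquad(\Sigma(\hat\beta-\beta^0))_j=-c^T\hat a.$$
So the $j$-th coordinate in (5.11) equals $c_2(\hat a_1\hat\mu_2-\hat a_2\hat\mu_1)/\hat a_1$. Writing $a^\perp:=(-a_2,a_1)^T$, it remains to show that
$$|(U\hat a^\perp)^T\hat r|/n\le C\tau^2\nu.\tag{5.12}$$

*Step 2: freezing $\hat a$.* Let $\eta:=\tau/n$. Let $\mathcal N$ be an $\eta$-net of the disc $\{\|a\|_2\le2\tau\}$ with at most $(1+4n)^2$ points. For $a\in\mathcal N$ consider the non-random closed convex set $\mathcal K_a:=\{u:\|a(u)-a\|_2\le\eta\}$. If it is non-empty, let
$$u_a\in\arg\min_{u\in\mathcal K_a}\big\{\|Ua-X^\perp u\|_n^2+2\lambda\|\beta^*+u\|_1\big\},\qquad r_a:=Ua-X^\perp u_a.$$
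A minimizer exists by coercivity, and $r_a$ is unique by strict convexity of the squared norm. Thus $r_a$ is a function of $(Ua,X^\perp)$.

The vector $Ua^\perp\sim N(0,\|a\|_2^2I)$ is independent of $(Ua,X^\perp)$. By a union bound over $j$ and $a$, with high probability
$$|(Ua^\perp)^Tr_a|/n\le C\tau\nu\|r_a\|_n\quad\text{for all } j \text{ and } a.\tag{5.13}$$
By (F1), with high probability we also have $\|Ub\|_n\le2\|b\|_2$ for all $b\in\mathbb R^2$ and all $j$.

*Step 3: unfreezing.* Choose $a\in\mathcal N$ with $\|\hat a-a\|_2\le\eta$, so that $g\in\mathcal K_a$. Put $k:=u_a-g$. The optimality conditions for $\hat\beta$ and for $u_a$ give
$$\hat r^TXk/n\le\lambda\big(\|\beta^*+u_a\|_1-\|\hat\beta\|_1\big),\qquad-r_a^TX^\perp k/n\le\lambda\big(\|\hat\beta\|_1-\|\beta^*+u_a\|_1\big).$$
Adding them, we get $(\hat r-r_a)^TX^\perp k\le-\hat r^TUHk$. Moreover,
$$\hat r-r_a=U(\hat a-a)+X^\perp k,\qquad\|Hk\|_2=\|\hat a-a(u_a)\|_2\le2\eta.$$
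Hence $\Delta:=\|\hat r-r_a\|_n$ satisfies $\Delta^2\le2\eta\Delta+12\eta\tau$, which gives $\Delta\le6\tau/\sqrt n$. By (5.13),
$$\begin{aligned}|(U\hat a^\perp)^T\hat r|/n&\le|(Ua^\perp)^Tr_a|/n+\|Ua^\perp\|_n\Delta+\|U(\hat a-a)^\perp\|_n\|\hat r\|_n\\&\le C\tau\nu(3\tau+\Delta)+4\tau\Delta+6\eta\tau\le C\tau^2\nu.\end{aligned}$$
This is (5.12). $\square$

**Proof of Corollary 4.1.** By the choice of $A$, Theorem 4.1 gives $\|\Sigma(\hat\beta-\beta^0)+\lambda\hat z\|_\infty\le\delta\lambda$. The first two statements follow from Lemma 5.2. For (4.2), take the inner product of $\Sigma(\hat\beta-\beta^0)+\lambda\hat z$ with $\Theta_j$. $\square$
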